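\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\left\langle #1,#2 \right\rangle}
\def\cH{{\mathcal{H}}}
\def\cU{{\mathcal{U}}}
\def\bA{{\boldsymbol{A}}}
\def\bB{{\boldsymbol{B}}}
\def\bC{{\boldsymbol{C}}}
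\def\bEta{{\boldsymbol{\eta}}}
\def\bOne{{\mathbf{1}}}
\def\bb{{\mathbf{b}}}
\def\bc{{\mathbf{c}}}
\def\bd{{\mathbf{d}}}
\def\be{{\mathbf{e}}}
\def\bg{{\mathbf{g}}}
\def\bh{{\mathbf{h}}}
\def\bu{{\mathbf{u}}}
\def\bv{{\mathbf{v}}}
\def\bw{{\mathbf{w}}}
\def\bx{{\mathbf{x}}}
\def\by{{\mathbf{y}}}
\def\bz{{\mathbf{z}}}

\begin{document}

\title{\bfseries A short proof of weak and strong convergence\\ for multioperator splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of Dao, Tam, and Truong for a forward-backward splitting method that combines maximally monotone, monotone Lipschitz continuous, and cocoercive operators. One pass through the resolvents evaluates a Lipschitz map defined on the whole product space. Minty's monotonicity trick, applied to this map, identifies the weak limits of both generated sequences at once, with no auxiliary maximally monotone operator and no demiclosedness principle. The residual rates, strong convergence for linear operators, and the explicit limits for subspaces are also proved in full, under the original hypotheses. The only result we take from monotone operator theory is that resolvents are everywhere defined and nonexpansive.
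\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 47H05, 47J25, 47J26, 65K10.

\section{Introduction}

Let $\cH$ be a real Hilbert space. This paper concerns the problem
\begin{align}
\label{prob}
\text{find~} x\in\cH \text{~~such that~~} 0\in \sum_{i=1}^n A_ix+\sum_{k=1}^r B_kx+\sum_{j=1}^p C_jx,
\end{align}
in which the operators $A_i\colon\cH\rightrightarrows\cH$ are maximally monotone, the $B_k\colon\cH\to\cH$ are monotone and Lipschitz continuous, and the $C_j\colon\cH\to\cH$ are cocoercive. A splitting method solves \eqref{prob} using only the resolvents of the $A_i$ and values of the $B_k$ and $C_j$.

For $r=p=0$, the Douglas--Rachford algorithm was extended to more than two operators in \cite{BCN24, MT23, Ryu20, Tam23}. Frameworks described by coefficient matrices were then developed for $r=0$ in \cite{ACGN25}, for $r=0$ or $p=0$ in \cite{DTT25}, and for all three types of operators in \cite{ZFDL26}. Dao, Tam, and Truong \cite{DTT26} proved weak convergence for the full problem under a more flexible matrix condition. They also proved strong convergence for linear operators and computed the limits when the $A_i$ are normal cones to subspaces, extending \cite{ABCL26}.

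The proofs in \cite{DTT26} are assembled from earlier results. Conical averagedness or quasiaveragedness of the fixed point operator is obtained from \cite[Lemmas~3.8--3.10]{DPTT25} and passed to three results on Krasnosel'ski\u{\i}--Mann iterations \cite{BBG26, BDP22, DTT25}. The main obstacle is to identify the weak cluster points, since quasiaveragedness does not imply demiclosedness and resolvents need not be weakly continuous. This step is delegated to \cite[Lemma~3.8]{DTT25} and its proof. Following \cite{MT23, Tam23}, one rewrites the iteration as an inclusion for an auxiliary operator, verifies that this operator is maximally monotone, and appeals to the weak-strong closedness of its graph. We show that this construction is unnecessary.

The paper makes two contributions.
\begin{enumerate}
\item
We give a direct proof of the weak convergence theorem \cite[Theorem~3.8]{DTT26}, see Theorem~\ref{t:weak}. A single inequality, Lemma~\ref{l:key}, controls the residuals and also identifies the cluster points. The new step is to apply Minty's trick \cite{Min63} to the map that the algorithm itself evaluates, although this map need not be monotone.
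\item
From the same inequality we obtain the strong convergence theorem and the description of the limits \cite[Theorems~3.9 and 3.12]{DTT26}, see Theorems~\ref{t:strong} and \ref{t:explicit}. Here we shorten the arguments of \cite{BBG26} and \cite{DTT26} and write them out completely.
\end{enumerate}

Section~\ref{s:pre} fixes the notation and lists the facts we use. Section~\ref{s:cvg} contains the algorithm and all proofs, and ends with an account of which ingredients come from earlier work.

\section{Preliminaries}
\label{s:pre}

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The set of fixed points of $T$ is $\Fix T$, and $\proj_V$ is the orthogonal projector onto a closed subspace $V$. An operator $A\colon\cH\rightrightarrows\cH$ is \emph{monotone} if $\scal{x-y}{u-v}\geq0$ whenever $u\in Ax$ and $v\in Ay$, and \emph{maximally monotone} if in addition it has no proper monotone extension. It is a \emph{linear relation} if its graph is a linear subspace. For $\beta>0$, an operator $C\colon\cH\to\cH$ is \emph{$\frac1\beta$-cocoercive} if $\scal{x-y}{Cx-Cy}\geq\frac1\beta\|Cx-Cy\|^2$ for all $x,y\in\cH$. Such an operator is $\beta$-Lipschitz continuous.

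If $A$ is maximally monotone and $\gamma>0$, then the resolvent $J_{\gamma A}:=(\Id+\gamma A)^{-1}$ is single-valued, everywhere defined, and nonexpansive \cite[Corollary~23.11]{BC17}. Besides this fact, we use only the projection theorem and the existence of weakly convergent subsequences of bounded sequences.

A matrix $M\in\mathbb{R}^{n\times m}$ acts from $\cH^m$ to $\cH^n$ by $(M\bz)_i=\sum_jM_{ij}z_j$, and $M^\dagger$ is its Moore--Penrose pseudoinverse. A symmetric matrix $X\succeq0$ has a symmetric square root, so $\scal{\bx}{X\bx}\geq0$ on $\cH^n$. We write $\bOne$ for a column of ones of the appropriate length. Thus $\bOne x=(x,\dots,x)$ and $\bOne^\top\bx=\sum_ix_i$, and the diagonal of $\cH^n$ is $\Delta:=\{\bOne x:x\in\cH\}$. Finally, $\bA\bx:=A_1x_1\times\dots\times A_nx_n$, and $\bB$ and $\bC$ act componentwise on $\cH^r$ and $\cH^p$ in the same way.

\section{The splitting approach and a direct convergence analysis}
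\label{s:cvg}

We work in the setting of \cite{DTT26}. Each $A_i$ is maximally monotone, each $B_k$ is monotone and $\ell_k$-Lipschitz continuous, and each $C_j$ is $\frac1{\beta_j}$-cocoercive, with $\ell_k,\beta_j>0$. The solution set of \eqref{prob} is $Z$. Fix a stepsize $\gamma>0$ and matrices $M\in\mathbb{R}^{n\times m}$, $N\in\mathbb{R}^{n\times n}$, $P,Q,R^\top\in\mathbb{R}^{n\times r}$, $H,K^\top\in\mathbb{R}^{n\times p}$, and $D=\diag(\delta_1,\dots,\delta_n)$ with all $\delta_i>0$. Put
\begin{align*}
\Phi&:=(P-Q)\bB R+Q\bB P^\top+H\bC K,\\
\Omega&:=2D-N-N^\top-MM^\top,\\
\Upsilon&:=(P-R^\top)\diag(\ell)(P^\top-R)+(P-Q)\diag(\ell)(P-Q)^\top\\
&\qquad+\tfrac12(H-K^\top)\diag(\beta)(H^\top-K).
\end{align*}
The next three assumptions are those of \cite{DTT26} and remain in force for the rest of the paper.

\begin{assumption}[Standing assumptions]
\label{a:stand}
$\ker M^\top=\lspan\{\bOne\}$, $\bOne^\top(D-N)\bOne=0$, $P^\top\bOne=Q^\top\bOne=R\bOne=\bOne$, and $H^\top\bOne=K\bOne=\bOne$.
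\end{assumption}

\begin{assumption}[Explicitness]
\label{a:explicit}
For all $l\geq i$ and all $k$ and $j$,
\begin{align*}
N_{il}=0,\qquad (P_{ik}-Q_{ik})R_{kl}=0,\qquad Q_{ik}P_{lk}=0,\qquad H_{ij}K_{jl}=0.
\end{align*}
\end{assumption}

\begin{assumption}[Positive semidefiniteness]
\label{a:PSD}
The number $\alpha\in[0,1)$ satisfies $\Omega+\alpha MM^\top-\gamma\Upsilon\succeq0$.
\end{assumption}

By Assumption~\ref{a:stand}, $M^\top\bOne=0$ and $MM^\dagger=(M^\dagger)^\top M^\top=\Id-\frac1n\bOne\bOne^\top$. Hence, in $\cH^n$,
\begin{align}
\label{e:M}
\ker M^\top=\Delta\quad\text{and}\quad\ran M=\{\bw\in\cH^n:\bOne^\top\bw=0\}.
\end{align}

\begin{algorithm}[Compact form of {\cite[Algorithm~1]{DTT26}}]
\label{algo}
Given $\bz^0\in\cH^m$ and a sequence $(\lambda_t)_{t\in\mathbb{N}}$ in $[0,1-\alpha]$, iterate
\begin{align*}
\begin{cases}
\bx^t=J_{\gamma D^{-1}\bA}\big(D^{-1}(M\bz^t+N\bx^t-\gamma\Phi\bx^t)\big),\\
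\bz^{t+1}=\bz^t-\lambda_tM^\top\bx^t.
\end{cases}
\end{align*}
\end{algorithm}

Our analysis is based on the operators
\begin{align*}
L:=D-N+\gamma\Phi\quad\text{and}\quad G:=(\gamma\bA+L)^{-1}.
\end{align*}
The first line of Algorithm~\ref{algo} says that $M\bz^t\in(\gamma\bA+L)\bx^t$. The operator $L$ is Lipschitz continuous and, by Assumption~\ref{a:stand},
\begin{align}
\label{e:Ldiag}
L(\bOne x)=(D-N)\bOne x+\gamma P\bB(\bOne x)+\gamma H\bC(\bOne x)\quad\text{for all }x\in\cH.
\end{align}

\begin{lemma}[Forward substitution]
\label{l:G}
The operator $G$ is single-valued and Lipschitz continuous on all of $\cH^n$, and $(G\bw)_1=J_{\frac{\gamma}{\delta_1}A_1}(w_1/\delta_1)$.
\end{lemma}
\begin{proof}
The inclusion $\bw\in(\gamma\bA+L)\bx$ is equivalent to
\begin{align*}
x_i=J_{\frac{\gamma}{\delta_i}A_i}\Big(\tfrac1{\delta_i}\big(w_i+(N\bx-\gamma\Phi\bx)_i\big)\Big),\quad i\in\{1,\dots,n\}.
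\end{align*}
By Assumption~\ref{a:explicit}, $(N\bx-\gamma\Phi\bx)_i$ is a Lipschitz function of $x_1,\dots,x_{i-1}$ alone. These equations therefore determine $x_1,\dots,x_n$ in turn as Lipschitz functions of $\bw$. For $i=1$, summing Assumption~\ref{a:explicit} over $l$ and using Assumption~\ref{a:stand} shows that the first rows of $N$, $P-Q$, $Q$, and $H$ vanish. This gives the formula for $(G\bw)_1$.
\end{proof}

The solution operator $S$ and the fixed point operator $T$ of \cite{DTT26} are thus
\begin{align*}
S:=GM\quad\text{and}\quad T:=\Id-\Gamma,\quad\text{where }\Gamma:=M^\top S,
\end{align*}
and Algorithm~\ref{algo} reads $\bx^t=S\bz^t$, $\bz^{t+1}=\bz^t-\lambda_t\Gamma\bz^t$.

\begin{lemma}[Fixed points]
\label{l:fix}
$S(\Fix T)=\{\bOne x:x\in Z\}$.
\end{lemma}
\begin{proof}
By \eqref{e:M}, $\bz\in\Fix T$ if and only if $S\bz\in\Delta$. A point $\bOne x$ is a value of $S$ if and only if $(\gamma\bA+L)(\bOne x)$ meets $\ran M$. By \eqref{e:M}, \eqref{e:Ldiag}, and Assumption~\ref{a:stand}, this means that
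\[
0\in\bOne^\top(\gamma\bA+L)(\bOne x)=\gamma\Big(\sum_iA_ix+\sum_kB_kx+\sum_jC_jx\Big).\qedhere
\]
\end{proof}

\begin{lemma}[Monotonicity relative to the diagonal]
\label{l:key}
Let $\bx,\bx'\in\cH^n$. If $\bx'\in\Delta$, or if $B_1,\dots,B_r$ are linear, then
\begin{align}
\label{e:key}
\scal{L\bx-L\bx'}{\bx-\bx'}\geq\tfrac{1-\alpha}{2}\|M^\top(\bx-\bx')\|^2.
\end{align}
Consequently, for $\bz,\bz'\in\cH^m$, if $\bz'\in\Fix T$, or if $B_1,\dots,B_r$ are linear, then
\begin{align}
\label{e:coco}
\scal{\bz-\bz'}{\Gamma\bz-\Gamma\bz'}\geq\tfrac{1-\alpha}{2}\|\Gamma\bz-\Gamma\bz'\|^2.
\end{align}
\end{lemma}
\begin{proof}
Put $\bd:=\bx-\bx'$, $\bu:=(R-P^\top)\bd$, $\bv:=(P-Q)^\top\bd$, $\bh:=(H^\top-K)\bd$, and
\begin{align*}
\bb:=(\bB R\bx-\bB P^\top\bx)-(\bB R\bx'-\bB P^\top\bx'),\qquad \bc:=\bC K\bx-\bC K\bx'.
\end{align*}
If $\bx'\in\Delta$, then $R\bx'=P^\top\bx'$, so $\bb=\bB R\bx-\bB P^\top\bx$ and $\bu=R\bx-P^\top\bx$. If $\bB$ is linear, then $\bb=\bB\bu$. In both cases, $\|b_k\|\leq\ell_k\|u_k\|$ for every $k$. Monotonicity of $\bB$, cocoercivity of the $C_j$, and Young's inequality give
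\begin{align*}
\scal{\Phi\bx-\Phi\bx'}{\bd}
&=\scal{\bB P^\top\bx-\bB P^\top\bx'}{P^\top\bd}+\scal{\bb}{\bv}+\scal{\bc}{K\bd+\bh}\\
&\geq-\sum_k\ell_k\|u_k\|\|v_k\|+\sum_j\Big(\frac{\|c_j\|^2}{\beta_j}-\|c_j\|\|h_j\|\Big)\\
&\geq-\sum_k\frac{\ell_k}{2}\big(\|u_k\|^2+\|v_k\|^2\big)-\sum_j\frac{\beta_j}{4}\|h_j\|^2
=-\tfrac12\scal{\Upsilon\bd}{\bd}.
\end{align*}
Hence $2\scal{L\bx-L\bx'}{\bd}\geq\scal{(\Omega+MM^\top-\gamma\Upsilon)\bd}{\bd}$, and Assumption~\ref{a:PSD} yields \eqref{e:key}.

For \eqref{e:coco}, take $\bx=S\bz$ and $\bx'=S\bz'$. The left-hand side equals $\scal{M\bz-M\bz'}{\bd}$, which is at least $\scal{L\bx-L\bx'}{\bd}$ because $\bA$ is monotone. Now apply \eqref{e:key}.
\end{proof}

From now on, $(\bx^t)_{t\in\mathbb{N}}$ and $(\bz^t)_{t\in\mathbb{N}}$ are generated by Algorithm~\ref{algo}, and $\tau_t:=\lambda_t\big(1-\frac{\lambda_t}{1-\alpha}\big)\geq0$.

\begin{theorem}[Weak convergence]
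\label{t:weak}
Let $Z\neq\varnothing$. Assume that $\liminf_t\tau_t>0$, or that $B_1,\dots,B_r$ are linear and $\sum_t\tau_t=+\infty$.
\begin{enumerate}
\item\label{t:weak_res}
We have $(\Id-T)\bz^t\to0$, and $\sum_is_ix_i^t\to0$ for every $s\in\mathbb{R}^n$ with $\sum_is_i=0$. When $\liminf_t\tau_t>0$, we have $\|\frac1{t+1}\sum_{k=0}^t(\Id-T)\bz^k\|=O(1/\sqrt t)$. If moreover $B_1,\dots,B_r$ are linear, then $\|(\Id-T)\bz^t\|=o(1/\sqrt t)$.
\item\label{t:weak_lim}
We have $\bz^t\rightharpoonup\bar\bz\in\Fix T$ and $\bx^t\rightharpoonup S\bar\bz=\bOne\bar x$, where
\begin{align}
\label{e:xbar}
\bar x=J_{\frac{\gamma}{\delta_1}A_1}\Big(\frac1{\delta_1}\sum_{j=1}^mM_{1j}\bar z_j\Big)\in Z.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:weak_res}: Write $\bg^t:=\Gamma\bz^t=M^\top\bx^t$. By Lemma~\ref{l:fix}, $\Fix T\neq\varnothing$. For each $\bz\in\Fix T$, expanding the square and using \eqref{e:coco} gives
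\begin{align}
\label{e:fejer}
\|\bz^{t+1}-\bz\|^2\leq\|\bz^t-\bz\|^2-(1-\alpha)\tau_t\|\bg^t\|^2.
\end{align}
So $\|\bz^t-\bz\|$ converges and $\sum_t\tau_t\|\bg^t\|^2<+\infty$. If $\liminf_t\tau_t>0$, then $\sum_t\|\bg^t\|^2<+\infty$. This gives $\bg^t\to0$ and, by the Cauchy--Schwarz inequality, the $O(1/\sqrt t)$ rate.

If $\bB$ is linear and $\lambda_t>0$, then \eqref{e:coco} for $\bz^{t+1}$ and $\bz^t$, together with $\lambda_t\leq1-\alpha$, gives $-2\scal{\bg^t}{\bg^{t+1}-\bg^t}\geq\|\bg^{t+1}-\bg^t\|^2$. This says that $\|\bg^{t+1}\|\leq\|\bg^t\|$, which is also true when $\lambda_t=0$. Therefore $\sum_t\tau_t=+\infty$ forces $\bg^t\to0$, and $\liminf_t\tau_t>0$ gives $\frac t2\|\bg^t\|^2\leq\sum_{k\geq t/2}\|\bg^k\|^2\to0$.

Finally, if $\sum_is_i=0$, then $s=MM^\dagger s$, and so $\sum_is_ix_i^t=(M^\dagger s)^\top\bg^t\to0$.

\ref{t:weak_lim}: By \eqref{e:fejer} and Lemma~\ref{l:G}, the sequence $(\bz^t,\bx^t)$ is bounded. Let $(\bar\bz,\bar\bx)$ be the weak limit of a subsequence. By \ref{t:weak_res}, $M^\top\bar\bx=0$ and $\bx^t-\bOne x_1^t\to0$. Fix any $\bw\in\cH^n$ and put $\by:=G\bw$. Using in turn the monotonicity of $\bA$, the Lipschitz continuity of $L$, and \eqref{e:key}, we get
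\begin{align*}
\scal{\bw-M\bz^t}{\by-\bx^t}
\geq\scal{L\by-L\bx^t}{\by-\bx^t}
=\scal{L\by-L(\bOne x_1^t)}{\by-\bOne x_1^t}+o(1)\geq o(1).
\end{align*}
On the left, the only product of two factors depending on $t$ is $\scal{M\bz^t}{\bx^t}=\scal{\bz^t}{\bg^t}$, and it tends to $0=\scal{M\bar\bz}{\bar\bx}$. Passing to the limit along the subsequence yields
\begin{align}
\label{e:minty}
\scal{\bw-M\bar\bz}{G\bw-\bar\bx}\geq0\quad\text{for all }\bw\in\cH^n.
\end{align}
Take $\bw=M\bar\bz+\varepsilon(\bar\bx-S\bar\bz)$, divide by $\varepsilon>0$, and let $\varepsilon\downarrow0$. Since $G$ is continuous, we obtain $-\|\bar\bx-S\bar\bz\|^2\geq0$. Thus $\bar\bx=S\bar\bz$, and $\bar\bz\in\Fix T$ because $M^\top\bar\bx=0$.

Let $(\bar\bz',S\bar\bz')$ be another such limit. Both $\|\bz^t-\bar\bz\|^2$ and $\|\bz^t-\bar\bz'\|^2$ converge, and hence so does $\scal{\bz^t}{\bar\bz-\bar\bz'}$. Comparing its limits along the two subsequences gives $\bar\bz=\bar\bz'$. The whole sequence therefore converges weakly to $(\bar\bz,S\bar\bz)$. By Lemmas~\ref{l:G} and \ref{l:fix}, $S\bar\bz=\bOne\bar x$ with $\bar x$ as in \eqref{e:xbar}.
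\end{proof}

\begin{theorem}[Strong convergence]
\label{t:strong}
Let every $A_i$ be a linear relation and every $B_k$ and $C_j$ be linear, so that $0\in Z$. Assume that $\sum_t\tau_t=+\infty$.
\begin{enumerate}
\item\label{t:strong_lin}
The operators $S$ and $T$ are linear and bounded.
\item\label{t:strong_lim}
We have $\bz^t\to\bar\bz:=\proj_{\Fix T}\bz^0$ and $\bx^t\to\bOne\bar x$, with $\bar x$ as in \eqref{e:xbar}.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:strong_lin}: The operator $G$ is the inverse of a linear relation, so it is linear and bounded by Lemma~\ref{l:G}. The same then holds for $S$ and $T$.

\ref{t:strong_lim}: We use the commutation argument of \cite{BBG26}. Write $\bz^t=\Pi_t\bz^0$ with $\Pi_t:=\prod_{k<t}(\Id-\lambda_k\Gamma)$. Inequality \eqref{e:fejer} with $\bz=0$ holds for every initial point, so $\|\Pi_t\|\leq1$ and the subspace $Y:=\{\by\in\cH^m:\Pi_t\by\to0\}$ is closed. It contains $\ran\Gamma$, because $\Pi_t\Gamma\by=\Gamma\Pi_t\by\to0$ by Theorem~\ref{t:weak}\ref{t:weak_res} with initial point $\by$.

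If $\by\in Y^\perp$, then $0=\scal{\by}{\Gamma\by}\geq\frac{1-\alpha}2\|\Gamma\by\|^2$ by \eqref{e:coco}. Thus $Y^\perp\subseteq\Fix T$, and so $\bz^0-\bar\bz\in(\Fix T)^\perp\subseteq Y$. It follows that $\bz^t-\bar\bz=\Pi_t(\bz^0-\bar\bz)\to0$, and $\bx^t\to S\bar\bz=\bOne\bar x$ by Lemmas~\ref{l:G} and \ref{l:fix}.
\end{proof}

We turn to the case where $A_i=N_{U_i}$ is the normal cone to a closed subspace $U_i$. Thus $A_ix=U_i^\perp$ for $x\in U_i$, and $A_ix=\varnothing$ otherwise. Put $\cU:=U_1\times\dots\times U_n$, $E:=\ker S$, $\bEta:=M^\dagger(D-N)\bOne\in\mathbb{R}^m$, and
\begin{align*}
W:=\Big\{x\in\bigcap_{i=1}^nU_i:\ \scal{x}{B_kx}=0\text{ and }C_jx=0\text{ for all }k\text{ and }j\Big\}.
\end{align*}
By Assumption~\ref{a:stand}, $M\bEta=(D-N)\bOne$. The first entry of this vector is $\delta_1$, so $\bEta\neq0$.

\begin{theorem}[Fixed-point decomposition and explicit limits]
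\label{t:explicit}
Let $A_i=N_{U_i}$ for every $i$, let every $B_k$ and $C_j$ be linear, and assume that $\sum_t\tau_t=+\infty$.
\begin{enumerate}
\item\label{t:ex_Z}
The set $Z$ is a linear subspace contained in $W$. If $P\bB(\bOne x)\in\cU^\perp$ for all $x\in W$, then $Z=W$.
\item\label{t:ex_dec}
For each $x\in Z$, exactly one point $\Lambda x\in E^\perp$ satisfies $S\Lambda x=\bOne x$. The map $\Lambda$ is linear and injective, the subspaces $E$ and $\Lambda Z$ are closed, and $\Fix T=\Lambda Z\oplus E$. In particular, $\proj_{\Fix T}=\proj_{\Lambda Z}+\proj_E$.
\item\label{t:ex_lim}
We have $\bz^t\to\bar\bz=\proj_{\Lambda Z}\bz^0+\proj_E\bz^0$ and $\bx^t\to\bOne\bar x$, where $\bar x\in Z$ is determined by $\Lambda\bar x=\proj_{\Lambda Z}\bz^0$.
\item\label{t:ex_eta}
If $P\bB(\bOne x)\in\cU^\perp$ for all $x\in Z$, then $Z$ is closed, $\Lambda x=\bEta x$ for all $x\in Z$, and $\proj_{\Lambda Z}\bz=\frac{\bEta}{\|\bEta\|^2}\proj_Z(\bEta^\top\bz)$ for all $\bz\in\cH^m$. Hence
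\begin{align*}
\bar x=\frac1{\|\bEta\|^2}\proj_Z(\bEta^\top\bz^0)\quad\text{and}\quad\bar\bz=\bEta\bar x+\proj_E\bz^0.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:ex_dec} \& \ref{t:ex_lim}: By Theorem~\ref{t:strong}\ref{t:strong_lin}, $E\subseteq\Fix T$ are closed subspaces. So $\Fix T=V\oplus E$ with $V:=\Fix T\cap E^\perp$. The linear map $S$ is injective on $E^\perp$ and, by Lemma~\ref{l:fix}, maps $V$ onto $\{\bOne x:x\in Z\}$. Thus $Z$ is a subspace and $\Lambda$ is a linear bijection from $Z$ onto $V$, which proves \ref{t:ex_dec}. Theorem~\ref{t:strong}\ref{t:strong_lim} then gives \ref{t:ex_lim}, since $\bOne\bar x=S\bar\bz=S\proj_V\bz^0$.

\ref{t:ex_Z}: Every $x\in Z$ lies in all the $U_i$, and pairing \eqref{prob} with $x$ gives $\sum_k\scal{x}{B_kx}+\sum_j\scal{x}{C_jx}=0$. All terms are nonnegative, so they vanish, and cocoercivity gives $C_jx=0$. Hence $Z\subseteq W$.

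For $x\in W$, equation \eqref{e:Ldiag} gives $(\gamma\bA+L)(\bOne x)=M\bEta x+\gamma P\bB(\bOne x)+\cU^\perp$. Therefore
\begin{align}
\label{e:eta}
x\in W\text{ and }P\bB(\bOne x)\in\cU^\perp\implies S(\bEta x)=\bOne x.
\end{align}
For such $x$ we have $\bEta x\in\Fix T$, and so $x\in Z$ by Lemma~\ref{l:fix}.

\ref{t:ex_eta}: Since $\ran M^\dagger=\ran M^\top$, we can write $\bEta=M^\top a$ with $a\in\mathbb{R}^n$. Let $x\in Z$ and $\be\in E$. Then $ax\in\cU$ and $M\be\in(\gamma\bA+L)0=\cU^\perp$, so $\scal{\bEta x}{\be}=\scal{ax}{M\be}=0$. With \eqref{e:eta}, this shows that $\Lambda x=\bEta x$. Hence $Z=\{x\in\cH:\bEta x\in V\}$ is closed. Finally, $\|\bz-\bEta x\|^2$ and $\|\bEta\|^2\big\|x-\bEta^\top\bz/\|\bEta\|^2\big\|^2$ differ by a quantity independent of $x$. Minimizing over $x\in Z$ gives the formula for $\proj_{\Lambda Z}$, and the limits follow from \ref{t:ex_lim}.
\end{proof}

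\begin{remark}[The role of $G$]
Algorithm~\ref{algo} evaluates $G$ only on $\ran M=\Delta^\perp$. Testing \eqref{e:minty} on this subspace shows that $\bar\bz\in\Fix T$ but does not identify $\bar\bx$. The remaining directions do so, and Lemma~\ref{l:G} makes them available at no extra cost.

The argument applies even though $G$ need not be monotone. For example, take $\cH=\mathbb{R}$, $n=3$, $r=1$, $p=0$, $\bA=0$, and $B_1=\max\{0,\cdot\}$ with $\ell_1=1$. Let $M^\top\bx=(x_1-x_2,x_2-x_3)$, $N\bx=(0,x_1,x_2)$, and $D=\diag(\frac12,1,\frac12)$, and let $R^\top$, $P$, $Q$ be the first, second, and third unit vectors. The assumptions hold with $\alpha=\gamma\in(0,1)$, yet $\scal{L\bx-L\bx'}{\bx-\bx'}=-\gamma^2/2$ for $\bx=(1,0,1+\gamma)$ and $\bx'=(0,-1,0)$. Monotonicity relative to $\Delta$ suffices because the iterates approach $\Delta$.
\end{remark}

\begin{remark}[Comparison with earlier proofs]
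Lemma~\ref{l:fix} is proved as in \cite[Theorem~3.6]{ACGN25}. Lemma~\ref{l:key} condenses the estimates of \cite[Lemma~3.6]{DTT25}, \cite[Lemma~4.2]{ZFDL26}, and \cite[Lemma~3.7]{DTT26} into one computation. We state it for $L$ rather than $T$, which allows it to be reused in the passage to the limit. The proof of Theorem~\ref{t:weak}\ref{t:weak_res} is the classical residual argument \cite{Gro72}, with the little-$o$ rate obtained as in \cite{DY16}, and the uniqueness of the cluster point is Opial's argument \cite{Opi67}.

The derivation and use of \eqref{e:minty} replace \cite[Lemma~3.8]{DTT25}. The perturbation of $\bw$ is Minty's device \cite{Min63}, and convergence of a duality product such as $\scal{M\bz^t}{\bx^t}$ also drives the Douglas--Rachford proofs in \cite{Bau13, Sva11}. A Lipschitz inverse analogous to $G$ appears in the degenerate proximal point framework of \cite{BCLN22}, where limits are identified through maximal monotonicity. The nonmonotone extension \cite{Alc26} assumes demiclosedness for this purpose. Here the continuity of $G$ takes the place of both.

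The proof of Theorem~\ref{t:strong} is that of \cite[Theorem~2.3]{BBG26}, with the range identity \cite[Proposition~2.1]{BBG26} replaced by one application of \eqref{e:coco}. Mean ergodic arguments of this kind were applied to Mann iterations in \cite{Dot70}. The decomposition and the orthogonality computation in Theorem~\ref{t:explicit} are due to \cite{DTT26}.
\end{remark}

\end{document}
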